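# A Short Proof of Asymptotic Normality in ARMA Models for Zero Inflated Count Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Excess zeros make the likelihood of a count time series awkward to differentiate. This article gives a short proof of the main theorem of Sathish, Mukhopadhyay and Tiwari on the existence, local uniqueness, consistency and asymptotic normality of the maximum partial likelihood estimator in their zero inflated negative binomial model. The log probability is written in terms of the single function $\log(1+e^x)$, which bounds all the required derivatives at once. Three moment bounds, the martingale central limit theorem and one concavity inequality then give the theorem. The proof works under a weakened form of the original boundedness assumption. We show separately that this weaker form, unlike the original, admits autoregressive and moving average (ARMA) terms.

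## 1 Introduction

Disease counts recorded over time often contain more zeros than a Poisson or negative binomial (NB) law can explain. Sathish, Mukhopadhyay and Tiwari (2020), referred to below as SMT, model such series by a zero inflated NB law whose two linear predictors carry ARMA terms. Their main result, Theorem 2 of that paper, is the large sample theory of the maximum partial likelihood estimator when the overdispersion parameter is known.

Results of this kind descend from Cramér (1946). Generalized linear models were treated by Fahrmeir and Kaufmann (1985), and their time series versions by Fokianos and Kedem (1998, 2004), whose argument SMT adapt. Zero inflated regression was studied by Czado and Min (2005), and zero inflated Markov regression by Yang et al. (2013). For Poisson models driven by standardized errors, Davis et al. (2003, 2005) developed the theory in special cases. Blasques et al. (2018) treated a score driven zero inflated NB model. General accounts of the passage from the score and the observed information to the estimator are given by Geyer (2013) and Jacod and Sørensen (2018).

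In this article, we keep Cramér's plan of expanding the score and remove most of the work needed to carry it out. The individual tools are familiar. The function $\log(1+e^x)$ is standard in NB regression (see Zhou, 2016). Comparing observed and conditional information through a martingale is classical (Hall and Heyde, 1980, Chapter 6). The closing concavity inequality is also standard (see, for example, Daskalakis et al., 2019, Lemma 3.1).

Our contributions are (i) one derivative bound, valid for all values of the predictors, which replaces the explicit score calculations, (ii) a proof of the theorem in which a single quantity controls every error term, and (iii) a checkable condition under which that proof applies to models with ARMA terms.

Section 2 describes the model and proves the derivative bound. Section 3 gives the asymptotic theory, and Section 4 compares the argument with earlier ones. The proof of the main theorem consists of Sections 2.1 and 3.1 and Appendix A. Item (iii), stated in Section 3.2 and proved in Appendix B, is an addition on which that proof does not depend.

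## 2 Statistical Model

Fix a known $k>0$. For $\eta=(w,m)\in\mathbb R^2$ put $\lambda=e^w$, $\pi=e^m/(1+e^m)$ and

$$
f(y;\eta)=\pi I(y=0)+(1-\pi)\binom{y+k-1}{y}\Big(\frac{k}{k+\lambda}\Big)^k\Big(\frac{\lambda}{k+\lambda}\Big)^y,\qquad y=0,1,\ldots
$$

This law has mean $\Lambda=\lambda(1-\pi)$ and variance $\Psi=\Lambda(1+\lambda\pi+\lambda/k)$.

Let $H_t$ be the $\sigma$-field generated by the counts before time $t$ and the covariates $x_i,u_i$ with $i\le t$. Given $H_t$, the count $Y_t$ has law $f(\cdot\,;\eta_t)$, where $\eta_t=(W_t,M_t)$ and

$$
\begin{aligned}
W_t&=x_t^\top\beta+Z_t,& Z_t&=\sum_{i=1}^{p_1}\phi_i(Z_{t-i}+e_{t-i})+\sum_{j=1}^{q_1}\theta_je_{t-j},\\
M_t&=u_t^\top\delta+V_t,& V_t&=\sum_{i=1}^{p_2}\alpha_i(V_{t-i}+e_{t-i})+\sum_{j=1}^{q_2}\gamma_je_{t-j}.
\end{aligned}\tag{1}
$$

Here $e_t=(Y_t-\Lambda_t)/\sqrt{\Psi_t}$, and $Z_t=V_t=e_t=0$ for $t\le0$. The polynomials $\phi(z)=1-\sum\phi_iz^i$, $\theta(z)=1+\sum\theta_jz^j$, $\alpha(z)=1-\sum\alpha_iz^i$ and $\gamma(z)=1+\sum\gamma_jz^j$ have no zeros in the closed unit disc.

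The parameter is $\nu=(\beta,\phi,\theta,\delta,\alpha,\gamma)$, with true value $\nu_0$. Running (1) on the data at a trial value $\nu$ gives a smooth, $H_t$-measurable function $\eta_t(\nu)$. All variables may depend on the sample size $N$, so rescaled trends are allowed.

We write $\partial^j$ for the array of partial derivatives of order $j$ and $\|\cdot\|$ for the Euclidean norm of an array. The letter $C$ denotes constants depending only on $k$ and the dimension of $\nu$.

### 2.1 Some properties of the conditional distribution

**Lemma 1.** *Let $\ell=\log f$ and $U(y;w)=1+y/(k+e^w)$. For all $y$ and $\eta$,*

$$
\|\partial_\eta^j\ell(y;\eta)\|\le C\,U(y;w)\quad(j=1,2,3),\qquad\sum_yU(y;w)^3f(y;\eta)\le C.
$$

*Moreover, $\sum_yf(y;\eta)=1$ may be differentiated twice term by term.*

*Proof.* Put $s(x)=\log(1+e^x)$ and $v=w-\log k$. Then $1-\pi=e^{-s(m)}$, $k/(k+\lambda)=e^{-s(v)}$ and $\lambda/(k+\lambda)=e^{-s(-v)}$, so

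$$
\ell(y;\eta)=\log\binom{y+k-1}{y}-s(m)-k\,s(v)-y\,s(-v)+I(y=0)\,s\big(m+k\,s(v)\big).\tag{2}
$$

Since $s''=s'(1-s')$ and $s'''=s''(1-2s')$, we have $|s^{(j)}|\le s'\le1$ for $j=1,2,3$. The derivatives of $y\,s(-v)$ are therefore at most $y\,s'(-v)=ky/(k+\lambda)$ in absolute value, and those of the other terms are bounded. This is the first inequality.

The $j$th factorial moment of $f$ is $(1-\pi)\lambda^jk(k+1)\cdots(k+j-1)/k^j$. Hence the third moment is at most $C(k+\lambda)^3$, which is the second inequality.

Finally, $\|\partial^jf\|\le C(1+y)^2f$ for $j=1,2$, and $f$ decays geometrically in $y$, uniformly for $\eta$ in compact sets. The differentiated series thus converge locally uniformly. $\square$

## 3 Estimation

The partial log-likelihood is $PL(\nu)=\sum_{t=1}^NPL_t(\nu)$, where $PL_t(\nu)=\ell(Y_t;\eta_t(\nu))$. Define

$$
S^t=\partial PL_t(\nu_0),\qquad S_N(\nu)=\partial PL(\nu),\qquad\tilde H_N(\nu)=-\partial^2PL(\nu),\qquad G_N=\sum_{t=1}^N\operatorname{Var}[S^t\mid H_t].
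$$

We use $G_N$ only through this definition, which is that of SMT. (Their expanded formula for it omits the covariance of $I(Y_t=0)$ and $Y_t$, and a square.) Differentiating $\sum_yf(y;\eta_t(\nu))=1$ once and twice at $\nu_0$ gives

$$
E[S^t\mid H_t]=0,\qquad E[-\partial^2PL_t(\nu_0)\mid H_t]=\operatorname{Var}[S^t\mid H_t].\tag{3}
$$

### 3.1 Asymptotic Theory

The assumptions of SMT are the following.

- **A1.** $\nu_0$ is an interior point of the parameter set.
- **A2.** $W_t$ and $M_t$ are geometrically ergodic.
- **A3.** The regressor vectors $\tilde W_t=(x_t,(Z_{t-i}+e_{t-i})_i,(e_{t-j})_j)$ and $\tilde M_t=(u_t,(V_{t-i}+e_{t-i})_i,(e_{t-j})_j)$ of (1) stay almost surely in nonrandom compact sets.
- **A4.** $G_N$ is almost surely positive definite, and so is the nonrandom limit $G$ in probability of $G_N/N$.

The only role of A2 here is the one SMT give it in defining $G$. Under A3, the summand of $G_N$ is a fixed bounded function of $(\tilde W_t,\tilde M_t)$. Ergodicity of the chain carrying these vectors makes its averages converge to its stationary mean, and that mean is the limit named in A4.

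We work under a weaker form of A3. For a radius $\rho_N$, let $B_N$ be the closed ball of that radius about $\nu_0$, and put

$$
L_t=\max\Big\{1,\ \max_{j=1,2,3}\ \sup_{B_N}\|\partial^j\eta_t\|^{1/j}\Big\}.
$$

- **A3′.** There are nonrandom $\rho_N$ with $\sqrt N\rho_N\to\infty$ and $\sum_{t=1}^N(\rho_NL_t)^3\xrightarrow{P}0$.

*A3 implies A3′.* If $\tilde W_t$ and $\tilde M_t$ are bounded covariates not involving $\nu$, as in Fokianos and Kedem (2004), then $\eta_t$ is linear in $\nu$ and $L_t$ is bounded by a constant. So $\rho_N=N^{-2/5}$ will do. A3 leaves no other case. Given $H_t$, the count $Y_t$ is unbounded, hence so are $e_t$, $Z_t+e_t$ and $V_t+e_t$, and none of them can be a regressor. Thus A3 as written excludes ARMA terms, which is our reason for using A3′.

From now on assume A1, A3′ and A4. Since $L_t\ge1$, we have $\rho_N\to0$. Take $N$ so large that $B_N$ lies in the parameter set and $\rho_N\ge N^{-1/2}$.

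Replace $PL_t$ and $L_t$ by zero whenever $\sum_{i\le t}(\rho_NL_i)^3>1$. This event belongs to $H_t$, so (3) is preserved. With probability tending to one nothing is changed, so A4's limit and the conclusions below are unaffected. We may therefore assume that $\sum_t(\rho_NL_t)^3\le1$, and bounded convergence gives

$$
\epsilon_N:=E\sum_{t=1}^N(\rho_NL_t)^3\longrightarrow0.
$$

For each retained term, $|W_t(\nu)-W_t(\nu_0)|\le\rho_NL_t\le1$ on $B_N$. Hence $U(Y_t;W_t(\nu))\le3U_t$ there, where $U_t=U(Y_t;W_t(\nu_0))$. Lemma 1 and the chain rule now give

$$
\sup_{B_N}\|\partial^jPL_t\|\le C\,U_tL_t^j\quad(j=1,2,3),\qquad E[U_t^3\mid H_t]\le C.\tag{4}
$$

Recall that $L_t$ is $H_t$-measurable. The rest of the proof uses only (3), (4) and A4.

**Theorem 1.** $S_N(\nu_0)/\sqrt N\xrightarrow{D}\mathcal N(0,G)$.

*Proof.* We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Suppose each row of an array $\xi_{N,t}$ is a martingale difference sequence, the sum of its conditional variances tends in probability to a constant $\sigma^2$, and $\sum_tE|\xi_{N,t}|^3\to0$. Then $\sum_t\xi_{N,t}\xrightarrow{D}\mathcal N(0,\sigma^2)$.

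By (4), $\sum_tE\|S^t/\sqrt N\|^3\le C\epsilon_N$. By (3) and A4, the theorem therefore applies to $a^\top S^t/\sqrt N$ for each fixed vector $a$, with $\sigma^2=a^\top Ga$. $\square$

**Lemma 2.** $\sup_{B_N}\|\tilde H_N(\nu)/N-G\|\xrightarrow{P}0$.

*Proof.* By (3), $\tilde H_N(\nu_0)-G_N$ is a sum of martingale differences. Their orthogonality, (4) with $j=2$, and $1/N\le\rho_N^2$ give

$$
E\Big\|\frac{\tilde H_N(\nu_0)-G_N}{N}\Big\|^2\le C\,E\sum_t(\rho_NL_t)^4\le C\epsilon_N.
$$

The mean value inequality and (4) with $j=3$ give

$$
E\sup_{B_N}\Big\|\frac{\tilde H_N(\nu)-\tilde H_N(\nu_0)}{N}\Big\|\le\frac{C\rho_N}{N}\,E\sum_tL_t^3\le C\epsilon_N.
$$

Together with $G_N/N\xrightarrow{P}G$, these prove the lemma. $\square$

**Theorem 2** (SMT, Theorem 2). *Assume A1–A4, or only A1, A3′ and A4. With probability tending to one, $PL$ has a unique maximizer $\hat\nu$ on $B_N$, which is an interior point and the only root of the score in $B_N$. This locally unique estimator is consistent, and*

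$$
\sqrt N(\hat\nu-\nu_0)\xrightarrow{D}\mathcal N(0,G^{-1}).
$$

The proof is in Appendix A.

### 3.2 Models with ARMA Terms

The next result shows that A3′ covers models that A3 does not. Let $\psi_j(\nu)\in\mathbb R^2$ be the coefficient of $z^j$ in $(\theta(z)/\phi(z),\,\gamma(z)/\alpha(z))$.

**Theorem 3.** *Suppose the variables $\|x_t\|^2+\|u_t\|^2$ are uniformly integrable and*

$$
\sqrt{k+2}\,\sum_{j\ge1}\|\psi_j(\nu_0)\|<1.\tag{5}
$$

*Then A3′ holds, so the conclusions of Theorem 2 follow from A1 and A4.*

The proof is in Appendix B. Condition (5) is a contraction condition, in the spirit of the invertibility conditions of Blasques et al. (2018). It allows any orders and coefficients of either sign. At the estimates reported by SMT, its left side is about $0.83$ for the dengue model and $0.50$ for the syphilis model.

## 4 A Comparative Study

The proof of SMT computes the score and its conditional mean explicitly. Beyond defining $G$, it applies an ergodic law of large numbers to the Lindeberg sum and to the observed information. It then introduces the unconditional information $E[G_N]$, relies on two lemmas of Fokianos and Kedem (1998), proves consistency on ellipsoids, and changes normalization twice using matrix square roots. None of these steps is needed above.

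SMT also prove convergence of the observed information only at $\nu_0$, but use it at random intermediate points. Lemma 2 supplies the required uniformity.

The general theorems of Geyer (2013) and Jacod and Sørensen (2018) take convergence of the score and locally uniform convergence of its derivative as hypotheses, so they address only the step in Appendix A. The ergodic criterion of Jacod and Sørensen requires a law of large numbers for functions of a fixed number of consecutive observations, together with an integrable envelope. Here (2) provides the envelope, and the only average that must converge is $G_N/N$.

## 5 Concluding Remarks

Formula (2) reduces the theorem of SMT to three estimates by the same number $\epsilon_N$, followed by a concavity argument. As in SMT, $k$ is known, the estimator is a local maximizer, and the nonsingular limiting information in A4 is a hypothesis. We make no claim about global maximizers, and we do not claim that (5) is necessary.

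## Appendix A: Proof of Theorem 2

Let $2c>0$ be the least eigenvalue of $G$. By Lemma 2, Theorem 1 and $\sqrt N\rho_N\to\infty$, with probability tending to one,

$$
\tilde H_N(\nu)\succeq cNI\ \text{ on }B_N,\qquad\|S_N(\nu_0)\|<cN\rho_N.
$$

On this event $PL$ is strictly concave on $B_N$. It has a unique maximizer $\hat\nu=\nu_0+h$ there, and no other stationary point. Off the event, define $\hat\nu=\nu_0$. Write

$$
S_N(\hat\nu)=S_N(\nu_0)-\bar Hh,\qquad\bar H=\int_0^1\tilde H_N(\nu_0+zh)\,dz.
$$

Moving from $\hat\nu$ towards $\nu_0$ cannot increase $PL$, so $h^\top S_N(\hat\nu)\ge0$. Therefore

$$
cN\|h\|^2\le h^\top\bar Hh\le\|h\|\,\|S_N(\nu_0)\|,
$$

and $\|h\|<\rho_N$. Thus $\hat\nu$ is consistent and lies in the interior of $B_N$. It follows that $S_N(\hat\nu)=0$, that is,

$$
\sqrt N(\hat\nu-\nu_0)=(\bar H/N)^{-1}\,S_N(\nu_0)/\sqrt N.
$$

By Lemma 2, $\bar H/N\xrightarrow{P}G$. Theorem 1 and Slutsky's theorem give the limit $\mathcal N(0,G^{-1})$. $\square$

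## Appendix B: Proof of Theorem 3

Constants may now depend on $\nu_0$, and $e_t$ denotes the true standardized error.

*Step 1: the standardized error.* Put $g(y;\eta)=(y-\Lambda)/\sqrt\Psi$ and $\mu=\Lambda/\sqrt\Psi$, so that $\mu^2\le\min\{k,(1-\pi)/\pi\}$. In the notation of (2),

$$
\log\Lambda=w-s(m),\qquad\log\Psi=\log\Lambda+s\big(v+s(m+\log(k+1))-s(m)\big).
$$

Both functions have bounded derivatives of orders one to three. Also $\partial\log\Lambda=(1,-\pi)$ and $\partial\log\Psi\in[1,2]\times[-1,1]$.

Now $g=y\Psi^{-1/2}-\mu$. Within distance one of $\eta$, each of these two terms and its first three derivatives are bounded by $C$ times the value of that term at $\eta$. The two values sum to $g+2\mu$, so

$$
\|\partial^jg(y;\eta')\|\le C(1+|g(y;\eta)|)\qquad(0\le j\le3,\ \|\eta'-\eta\|\le1).\tag{6}
$$

Next, $\partial g=-\mu\,\partial\log\Lambda-\tfrac12g\,\partial\log\Psi$, and $g$ has mean zero and variance one under $f$. The mean of $\|\partial g\|^2$ is therefore at most $\mu^2(1+\pi^2)+5/4\le k+3/2$. By (6) with $j=2$, there is $\varepsilon\in(0,1]$ such that

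$$
K_t=\sup_{\|\eta-\eta_t(\nu_0)\|\le\varepsilon}\|\partial g(Y_t;\eta)\|\quad\text{satisfies}\quad E[K_t^2\mid H_t]\le k+2.
$$

*Step 2: the recursion.* Solving (1) gives

$$
\eta_t(\nu)=(x_t^\top\beta,\,u_t^\top\delta)+\sum_{j=1}^{t-1}\psi_j(\nu)\,g\big(Y_{t-j};\eta_{t-j}(\nu)\big).\tag{7}
$$

Cauchy's formula on a circle of radius greater than one shows that, on a small closed ball $B$ about $\nu_0$, the weight $\psi_j$ and its first three derivatives are bounded by $C\tau^j$ for some $\tau<1$. Put $\bar\psi_j=\sup_B\|\psi_j\|$. By (5) and dominated convergence, we can shrink $B$ so that $\kappa=\sqrt{k+2}\sum_j\bar\psi_j<1$.

Call an array $X$ predictable if each $X_t$ is $H_t$-measurable. On such arrays define

$$
(TX)_t=\sum_{j=1}^{t-1}\bar\psi_jK_{t-j}X_{t-j},\qquad(RX)_t=\sum_{j=1}^{t-1}\tau^j(1+|e_{t-j}|)X_{t-j}.
$$

Write $\|X\|_r=(E\sum_{t\le N}|X_t|^r)^{1/r}$ and $\|X\|_*=\sup_{N,t}(EX_t^2)^{1/2}$. By conditioning and Minkowski's inequality, $T$ has norm at most $\kappa$ and $R$ has norm at most $C$, both for $\|\cdot\|_*$ and for $\|\cdot\|_r$ with $1\le r\le2$.

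Suppose $B_N\subseteq B$, and let $a_t,b_t,c_t$ be the suprema over $B_N$ of $\|\partial^j\eta_t\|$ for $j=1,2,3$. If $\rho_Na_i\le\varepsilon$ for all $i<t$, then differentiating (7) and using (6) gives

$$
\begin{aligned}
a_t&\le Q_t+(Ta)_t,\qquad\text{where }Q_t=1+\|x_t\|+\|u_t\|+C(R1)_t,\\
b_t&\le C\big(R(1+a)^2\big)_t+(Tb)_t,\\
c_t&\le C\big(R\{(1+a)^3+(1+a)b\}\big)_t+(Tc)_t.
\end{aligned}\tag{8}
$$

*Step 3: choice of the radius.* Put $D=\sum_{n\ge0}T^nQ$. Then $D=Q+TD\ge1$, and $D$ does not depend on $\rho_N$. We claim that the variables $D_t^2$ are uniformly integrable.

By (7), $\eta_t(\nu_0)$ is bounded in $L^1$, hence tight. The conditional second moment of $e_t$ is one, and its conditional fourth moment is bounded when $\eta_t(\nu_0)$ lies in a compact set. So the $e_t^2$ are uniformly integrable.

Arrays with uniformly integrable squares form a closed linear space under $\|\cdot\|_*$. If a predictable $X$ lies in this space, so does $(1+|e_t|)X_t$. This is clear for bounded $X$, and follows in general by truncation, because the multiplication has norm at most two. Since $K_t\le C(1+|e_t|)$, both $R$ and $T$ map predictable arrays in the space into the space. It therefore contains $Q$ and $D$, as claimed.

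Consequently $\max_{t\le N}D_t=o_P(\sqrt N)$ and $\sum_tD_t^2=O_P(N)$, so $N^{-3/2}\sum_tD_t^3\xrightarrow{P}0$. Let $\sqrt N\rho_N\to\infty$ so slowly that $\sum_t(\rho_ND_t)^3\xrightarrow{P}0$. Then $\rho_N\to0$, and $B_N\subseteq B$ for large $N$.

*Step 4: the higher derivatives.* Let $J_t$ be the indicator of the event $\sum_{i\le t}(\rho_ND_i)^3\le\varepsilon^3$. It is predictable and nonincreasing in $t$, and $P(J_N=1)\to1$. By bounded convergence, $\rho_N\|JD\|_3\to0$.

Induction on $t$ shows that, where $J_t=1$, the inequalities (8) hold and $a_t\le D_t$. Multiply the last two of them by $J_t$ and use $J_t\le J_{t-j}$ to obtain

$$
Jb\le CR(JD^2)+T(Jb),\qquad Jc\le CR(JD^3+JDb)+T(Jc).
$$

The operator $T$ preserves order, and $T^N=0$ on arrays of length $N$. Iterating these inequalities and using Hölder's inequality therefore gives

$$
\|Jb\|_{3/2}\le C\|JD\|_3^2,\qquad\|Jc\|_1\le C\big(\|JD\|_3^3+\|JD\|_3\|Jb\|_{3/2}\big)\le C\|JD\|_3^3.
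$$

Finally, $L_t^3\le D_t^3+b_t^{3/2}+c_t$ where $J_t=1$. Hence

$$
E\sum_tJ_t(\rho_NL_t)^3\le C\rho_N^3\|JD\|_3^3\longrightarrow0.
$$

Since $P(J_N=1)\to1$, this proves A3′. $\square$
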